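# Sharp sample size thresholds for the gradient sampling method near nondegenerate minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the Gradient Sampling (GS) method in $\mathbb R^n$ requires $m\ge n+1$ sampled gradients per iteration, and implementations often take $m=2n$. We study the method near a minimizer with quadratic growth and a regular active manifold of codimension $d$, using compatible (for instance, equal) reduction factors. There are two thresholds, $d$ and $2d$. Let $p_m$ be the probability of at least $d$ heads in $m$ fair coin tosses.

(i) If $m\ge d$, almost every run that converges to the minimizer does so linearly. Convexity is not needed.

(ii) If $d\ge2$ and the objective is Clarke regular with limiting gradients in general position, the long-run fraction of iterations that reduce the sampling radius is at most $2p_m$. This is zero for $m<d$ and exponentially small in $d$ for $m\le(2-\delta)d$.

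(iii) Consider objectives $\|F(x)\|+q(x)$ with $F=0$, $F'$ surjective and $\nabla q=0$ at the minimizer. If the radius is suitably scaled against the stationarity target, the bound in (ii) is attained up to a polynomial factor for $d\le m\le2d$.

(iv) For an explicit convex function on $\mathbb R^{d+1}$, the local worst-case expected time to make progress equals $1/(p_m(1-p_m))$ up to a polynomial factor. It is polynomial at $m=2d$, and exponential when $m/d$ is bounded away from $2$ on either side.

## 1 Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is locally Lipschitz and is typically not differentiable at its minimizers. Norms of residuals, maxima of smooth functions and extreme eigenvalues all lead to such problems.

Subgradient methods use one subgradient per step and converge slowly. Bundle methods build a model of $f$ from the subgradients seen so far. The Gradient Sampling (GS) method of Burke, Lewis and Overton [4] instead draws $m$ random points near the current iterate and searches along the negative of the shortest convex combination of the gradients. Its global convergence was proved in [4] and strengthened by Kiwiel [12].

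The cost of the method is governed by $m$. The proofs assume $m\ge n+1$, a requirement that the survey [3] regards as the main weakness of the method, and the experiments of [4] use $m=2n$. Curtis and Que [6] avoid this cost by accumulating gradients over several iterations. Maleknia and Shamsi [14], whose paper is our starting point, avoid it for convex functions by repairing a small sample with bundle steps. They are motivated both by the theoretical requirement $n+1$ and by the empirical requirement $2n$. This raises three questions about GS itself. How many gradients does it really need? Where does the factor $2$ come from? Does a larger sample always save iterations?

These are questions about rates. Helou, Santos and Simões [11] showed that, for finite max functions, GS achieves a linear decrease at iterations with a good sample. Davis and Jiang [8] designed another method that reaches accuracy $\epsilon$ near typical minimizers with $O(\log^3(1/\epsilon))$ oracle calls and dimension-free constants. Linearly convergent methods for max-of-smooth and piecewise smooth functions appear in [10, 17], and related growth conditions are studied in [13]. These works do not determine how the rate of GS depends on $m$.

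In this paper, we answer the three questions for the unmodified method, near a minimizer with quadratic growth and a regular active manifold of codimension $d$ (Assumption 1). The reduction factors are subject to condition (4) below. Put

$$p_m:=2^{-m}\sum_{j\ge d}\binom mj .$$

- **A sample of size $d$ is enough, whatever $n$ is.** For $m\ge d$, convergence to the minimizer is almost surely linear (Theorem 1). This covers every local minimizer of almost every linear perturbation of a locally Lipschitz semialgebraic function. Unlike those of [8], our constants may depend on $n$.
- **Smaller samples fail, and samples below $2d$ are slow.** Under Clarke regularity and a general position condition, the radius is reduced with frequency at most $2p_m$ (Theorem 2). The factor $2$ in $2d$ comes from Wendel's theorem on random convex hulls.
- **The bound is sharp.** For the norm-type objectives of Section 5 and a suitably scaled radius, it is attained up to a polynomial factor when $d\le m\le2d$ (Theorem 3).
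- **Larger samples can be exponentially worse.** On one convex function of this type, the local worst-case time to make progress is $1/(p_m(1-p_m))$ up to a polynomial factor, for every $m\ge d$ (Theorem 4).

The last formula has a simple meaning. A sample whose gradients surround the kink produces a step along the manifold. Any other sample produces a step towards it. The method needs both kinds of step, and they are about equally likely when $m=2d$. Throughout, we count iterations, and not the function values used by the line search.

Section 2 collects background material, and Section 3 states the method. Section 4 proves the upper and lower bounds for general objectives. Section 5 gives the sharp estimates, and Section 6 concludes.

## 2 Preliminaries

We write $B(x,\varepsilon)$ for the closed Euclidean ball and $D$ for the set, of full measure, on which $f$ is differentiable. Let $G(x)$ be the set of limits of $\nabla f(x_j)$ with $x_j\to x$ in $D$. The Clarke subdifferential is $\partial f(x)=\operatorname{conv}G(x)$. The function is *regular* at $x$ if $f'(x;w)=\max_{a\in\partial f(x)}\langle a,w\rangle$ for all $w$. We use the upper semicontinuity of $\partial f$, the chain rule and the mean value theorem from [5].

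The least-norm element $g$ of a compact convex set $C$ satisfies

$$\langle a,g\rangle\ge\|g\|^2\qquad\text{for all }a\in C. \tag{2}$$

If $C$ is the convex hull of finitely many points, $g$ depends continuously on them.

Let $\operatorname{Bin}(k)$ denote the number of heads in $k$ fair tosses. If $X_1,\dots,X_k$ are independent and identically distributed (i.i.d.) in $\mathbb R^l$, then

$$\mathbb P\bigl(0\in\operatorname{int}\operatorname{conv}\{X_1,\dots,X_k\}\bigr)\le\mathbb P\bigl(\operatorname{Bin}(k-1)\ge l\bigr). \tag{3}$$

Wagner and Welzl [15] proved this for absolutely continuous laws. The general case follows by adding vanishing Gaussian noise and applying Fatou's lemma, since the event is open. By Wendel's theorem [16], equality holds for symmetric laws that give no mass to proper subspaces. In that case the origin is almost surely not on the boundary of the hull.

Note that $p_m=\mathbb P(\operatorname{Bin}(m)\ge d)$ and $\mathbb P(\operatorname{Bin}(m-1)\ge d-1)\le2p_m$. By Hoeffding's inequality, $\exp(-(m-2d)^2/(2m))$ bounds $p_m$ when $m\le2d$, and bounds $1-p_m$ when $m\ge2d$.

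## 3 The Gradient Sampling (GS) method

### 3.1 The algorithm

We use the formulation of [3], without the stopping test and with any sample size.

**Algorithm 1.** Choose $x_0\in D$, $\varepsilon_0,\nu_0>0$, $m\ge1$ and $\beta,\gamma,\theta_\varepsilon,\theta_\nu\in(0,1)$. From the state $(x,\varepsilon,\nu)=(x_k,\varepsilon_k,\nu_k)$, proceed as follows.

1. Draw $s_1,\dots,s_m$ independently and uniformly from $B(x,\varepsilon)$. Put $a_0=\nabla f(x)$ and $a_i=\nabla f(s_i)$.
2. Let $g$ be the least-norm element of $\operatorname{conv}\{a_0,\dots,a_m\}$.
3. If $\|g\|\le\nu$, the next state is $(x,\theta_\varepsilon\varepsilon,\theta_\nu\nu)$. We call this a *reduction*.
4. Otherwise, take the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ satisfying the Armijo condition $f(x-tg)<f(x)-\beta t\|g\|^2$. The next state is $(x^+,\varepsilon,\nu)$ with $x^+=x-tg$. If this point is not in $D$, replace it by a point of $D$ within distance $\min\{t,\varepsilon\}\|g\|$ that gives the same guaranteed decrease.

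We always assume that

$$\theta_\nu^2\le\theta_\varepsilon\le\theta_\nu . \tag{4}$$

Thus $\nu_k^2/\varepsilon_k$ and $\varepsilon_k/\nu_k$ never increase. In Step 4 we have

$$\|x^+-x\|\le2t\|g\|\le\frac{2(f(x)-f(x^+))}{\beta\|g\|}. \tag{5}$$

### 3.2 Two measures of progress

The minimizer of interest is placed at $0$, with $f(0)=0$.

Let $R_k$ be the number of reductions in the first $k$ iterations. Since $\varepsilon_k=\theta_\varepsilon^{R_k}\varepsilon_0$ and $\nu_k=\theta_\nu^{R_k}\nu_0$, the frequency $R_k/k$ determines how fast the method approaches its usual stopping test.

For the second measure, call (1) *well posed* if $f\ge0$ and $f(x_j)\to0$ implies $x_j\to0$. This holds for every convex function with unique minimizer $0$. For a well-posed problem, define

$$\tau:=\min\bigl\{k:\ f(x_k)\le\tfrac12f(x_0)\ \text{ or }\ \|x_k\|\le\tfrac12\|x_0\|\ \text{ or }\ \varepsilon_k<\varepsilon_0\bigr\}.$$

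The *progress time* is

$$\mathcal T(m):=\limsup\ \mathbb E\tau\qquad\text{as }\varepsilon_0/\nu_0\to0,\quad\text{with }x_0\in D\text{ and }f(x_0)+\nu_0^2\le\varepsilon_0 .$$

In this limit $x_0$, $\varepsilon_0$ and $\nu_0$ all tend to zero. Up to a constant factor, the constraint on the initial data is one that the method maintains by itself after a reduction (Lemma 1(e)). So $\mathcal T(m)$ is the worst expected wait, at high accuracy, for progress in any of the three senses.

## 4 Convergence analysis

Let $M$ be a $C^2$ manifold of codimension $d$ containing $0$. For $y\in M$, let $T_y$ and $N_y$ be its tangent and normal spaces, and let $\Pi_y$ be the orthogonal projector onto $T_y$. Put $V=N_0$, with orthogonal projector $\Pi_V$.

Near $0$, the nearest-point map $P$ onto $M$ is $C^1$ and $2$-Lipschitz. It satisfies $P'(0)=\Pi_0$, and $P(y+w)=y$ for small $w\in N_y$.

**Assumption 1.** The restriction of $f$ to $M$ is $C^2$, with Riemannian gradient $\nabla_Mf$. The directional derivative $h(w):=f'(0;w)$ exists for all $w$. There is $L\ge1$ such that $f$ is $L$-Lipschitz near $0$ and, for all $x$ near $0$, all $y\in M$ near $0$ and all $a\in\partial f(x)$,

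- (A1) $f(x)\ge\|x\|^2/L$;
- (A2) $\langle a,x-Px\rangle\ge\|x-Px\|/L$;
- (A3) $\|\Pi_ya-\nabla_Mf(y)\|\le L\|x-y\|$.

These are the quadratic growth, aiming and strong $(a)$-regularity conditions of [7, 8]. Those papers show that, for locally Lipschitz semialgebraic $f$ and almost every $b$, they hold at every local minimizer of $f+\langle b,\cdot\rangle$. Such functions are also directionally differentiable.

Assumption 1 is in force from now on. Given $x$, we write

$$y=Px,\qquad r=\|x-y\|,\qquad u=\nabla_Mf(y).$$

The subscripts $T$ and $N$ denote components in $T_y$ and $N_y$.

**Lemma 1.** *After enlarging $L$, the following hold near $0$.*

*(a) $r/L\le f(x)-f(y)\le Lr$, $\ 0\le f(y)\le L\|u\|^2$ and $\|u\|\le L\|x\|$.*

*(b) $f(y+w)\le f(y)+\langle u,w\rangle+L\|w_N\|+L\|w\|^2$ for small $w$.*

*(c) $f(y+w)-f(y)=h(w)+o(\|w\|)$ as $y\to0$ in $M$ and $w\to0$.*

*(d) Let $\rho=1/(8L^2)$. If $e\in N_y$ is a unit vector, $t>0$ is small, $s\in B(y+te,\rho t)$ and $a\in\partial f(s)$, then $\langle a,e\rangle\ge1/(2L)$.*

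*(e) If $\varepsilon,\nu$ are small and $\|g\|\le\nu$, then $r\le\varepsilon/\rho$ and $f(x)\le9L^3(\varepsilon+\nu^2)$.*

*Proof.* The first estimate in (a) follows from (A2) and the mean value theorem on $[y,x]$. The others hold because, by (A1), $f|_M$ has a nondegenerate minimum at $0$.

For (b), take a $C^2$ function that agrees with $f$ on $M$. The point $y+w_T$ is within $O(\|w\|^2)$ of $M$, so the two functions differ there by $O(\|w\|^2)$. Now use Taylor's formula and the Lipschitz property.

For (c), join $0$ to $y$ by a $C^1$ curve $y(s)$ in $M$ of length at most $2\|y\|$. By the chain rule and (A3), the derivative of $f(y(s)+w)-f(y(s))$ has absolute value at most $L\|w\|\|y'(s)\|$ almost everywhere. Hence
$$|f(y+w)-f(y)-f(w)|\le2L\|y\|\|w\|.$$
Also $f(w)=h(w)+o(\|w\|)$, because $f$ is Lipschitz and directionally differentiable at $0$.

In (d), we have $\|s-Ps-te\|\le3\rho t$ and $\|s-Ps\|\ge(1-\rho)t$. So (A2) gives $\langle a,e\rangle\ge(1-\rho)/L-3L\rho\ge1/(2L)$.

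In (e), if $\varepsilon<\rho r$, then (d) gives $\|g\|\ge1/(2L)>\nu$. Thus $r\le8L^2\varepsilon$. By (A3), $\|u\|\le\nu+L(\varepsilon+r)$. Then (a) yields $f(x)\le8L^3\varepsilon+2L\nu^2+O(\varepsilon^2)$. ∎

### 4.1 Linear convergence with $d$ samples

As in Davis and Jiang [8], we distinguish steps along $M$ from steps towards $M$. The next lemma adapts their observation that a direction with a quadratically small normal component behaves like a smooth gradient.

Let $t_0$ be the largest power of $\gamma$ not exceeding $(1-\beta)/(3L)$, and put $\zeta=\beta(1-\beta)t_0/(16L)$.

**Lemma 2.** *Let $x\in D$ be near $0$. Suppose that, for some $\Lambda\ge1$ and $\sigma\ge0$,*

$$\|g_T-u\|\le\sigma,\qquad\|g_N\|\le\Lambda\sigma(\|u\|+\sigma),\qquad\Lambda\sigma\le\zeta\min\{\nu,1\}. \tag{6}$$

*If $\|u\|\le\nu/4$, then $\|g\|\le\nu$. If $\|g\|>\nu$ and $r\le\zeta\|u\|^2$, then $f(x^+)\le(1-\zeta)f(x)$.*

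*Proof.* We have $\|g\|\le2(\|u\|+\sigma)$ and $\sigma\le\nu/4$, which proves the first claim.

Let $\|g\|>\nu$. Then $\Lambda\sigma\le\zeta\|g\|$, and therefore
$$\|u\|+\sigma\le2\|g\|,\qquad\|g\|\le4\|u\|,\qquad\|g_N\|\le2\zeta\|g\|^2 .$$
In particular, $g$ is small. Moreover,
$$\langle u,g\rangle\ge\|g\|^2-\|g_N\|^2-\sigma\|g\|\ge(1-3L\zeta)\|g\|^2.$$
Lemma 1(a,b) and $r\le4\zeta\|g\|^2$ give
$$f(x-t_0g)\le f(y-t_0g)+Lr\le f(x)-t_0\|g\|^2\bigl(1-5L\zeta-Lt_0-4L\zeta/t_0\bigr).$$
The bracket exceeds $\beta$, so the line search returns $t\ge t_0$. The decrease is at least $\beta t_0\|u\|^2/4$, while $f(x)\le2L\|u\|^2$. ∎

Fix $\Gamma,\kappa>0$. A state is *admissible* if $f(x)\le\Gamma\varepsilon$ and $\varepsilon\le\kappa\nu$. It is *small* if $\|x\|$ and $\varepsilon$ are below a threshold depending only on $f,m,\beta,\gamma,\Gamma,\kappa$. For constants $\delta,c_0,\pi\in(0,1)$, consider two properties of a state.

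- **(T)** If $r\le\delta\varepsilon$, then (6) holds with probability at least $\pi$.
- **(N)** If $r>0$, then with probability at least $\pi$ we have $g\ne0$ and the Armijo step along $-g$ satisfies $\beta t\|g\|^2\ge c_0r$.

**Lemma 3.** *Suppose that (T) and (N) hold in all small admissible states, and put*
$$c=\min\Bigl\{\zeta,\ \frac{c_0\delta}{\Gamma},\ \frac{c_0\zeta}{2L},\ \frac{\delta^2}{L},\ \frac1{16L^3\kappa^2}\Bigr\},\qquad c'=\min\Bigl\{1-\theta_\varepsilon,\ \frac{c^2}2\Bigr\}.$$

*(a) In each such state, with probability at least $\pi$, there is a reduction or $f(x^+)\le(1-c)f(x)$. If $f(x)\le c\varepsilon^2$, a reduction has probability at least $\pi$.*

*(b) Almost surely on the event that all late states are small and admissible,*
$$\liminf_{k\to\infty}\frac{R_k}k\ge\frac{\pi c'}{3\log(1/\theta_\varepsilon)}.$$

*(c) If (1) is well posed and $\Gamma\ge1$, then $\mathcal T(m)\le2/(c\pi)$.*

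*Proof.* (a) If $r\le\delta\varepsilon$ and $r\le\zeta\|u\|^2$, use (T) and Lemma 2. If $r>\delta\varepsilon$, then $f(x)\le\Gamma r/\delta$. If $r>\zeta\|u\|^2$, then $f(x)\le2Lr/\zeta$. In these two cases use (N).

If $f(x)\le c\varepsilon^2$, then $\|x\|\le\sqrt{Lc}\,\varepsilon$. Hence $r\le\delta\varepsilon$ and $\|u\|\le\nu/4$, and again (T) and Lemma 2 apply.

(b) The quantity $\Psi=\varepsilon(\max\{f(x),0\}+\varepsilon^2)$ never increases. Apply the second part of (a) when $f(x)\le c\varepsilon^2$, and the first part otherwise. In a small admissible state, $\Psi$ is then multiplied by at most $1-c'$ with probability at least $\pi$.

Fix $k_0$, and let $E_k$ be the event that states $k_0,\dots,k$ are small and admissible. It follows that $\mathbb E[\Psi_k\mathbf 1_{E_k}]=O(e^{-\pi c'k})$. By Markov's inequality and the Borel–Cantelli lemma, $\limsup k^{-1}\log\Psi_k\le-\pi c'$ almost surely on $\bigcap_kE_k$. Now use $\varepsilon_k^3\le\Psi_k$ and take the union over $k_0$.

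(c) In the limit defining $\mathcal T(m)$, all states before $\tau$ are small and admissible. The time $\tau$ is reached after at most $\lceil1/c\rceil$ of the successes described in (a). ∎

The difficulty is to prove (T) with only $d$ samples. It can take $2d$ gradients to put the origin in the interior of the hull of their normal components, as for the $\ell_\infty$ norm. Without an interior point, the obvious bound on $\|g_N\|$ is only the square root of what (6) requires. The following lemma overcomes this by comparing the subproblems associated with all simplices of a triangulated sphere.

**Lemma 4.** *Given $d$ and $L,\mu,\alpha>0$, there are $\Lambda\ge1$ and $\pi_0>0$ with the following property. Let $\mathbb R^n=N\oplus T$ be an orthogonal decomposition with $\dim N=d$. Let $u\in T$, $\sigma\ge0$, and*
$$Q=\{a:\ \|a_N\|\le L,\ \|a_T-u\|\le\sigma\}.$$
*Let $a_0\in Q$ and $m\ge d$. Let $a_1,\dots,a_m$ be i.i.d. in $Q$, with $\mathbb P(\langle a_1,e\rangle\ge\mu)\ge\alpha$ for every unit vector $e\in N$. Then, with probability at least $\pi_0$, the least-norm element $g$ of $\operatorname{conv}\{a_0,\dots,a_m\}$ satisfies $\|g_N\|\le\Lambda\sigma(\|u\|+\sigma)$.*

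*Proof.* The case $d=0$ is trivial. Otherwise identify $N$ with $\mathbb R^d$.

*Step 1: a triangulation.* Consider the laws on $B(0,L)\subset N$ that give mass at least $\alpha$ to each half-space $\{\langle\cdot,e\rangle\ge\mu\}$, $\|e\|=1$. They form a weakly compact set. The support of such a law contains the vertices $b_1,\dots,b_J$ of a polytope with $0$ in its interior. Triangulate its boundary without adding vertices.

The cones over the simplices cover $N$. They give a representation $w=\sum_j\ell_j(w)b_j$ in which the $\ell_j\ge0$ are continuous and piecewise linear, and the nonzero coefficients belong to one simplex. Choose $H\ge1$ with
$$\sum_j|\ell_j(w)-\ell_j(w')|\le H\|w-w'\|.$$
The open balls of radius $1/(2H)$ around the $b_j$ have mass greater than some $q>0$. The same is true for all nearby laws. By compactness, finitely many choices of $(b_j)$, $H$ and $q$ serve all laws in the set. Fix a choice that serves the law of $(a_1)_N$.

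*Step 2: auxiliary samples.* Condition on $a_{d+1},\dots,a_m$, and let $C$ be the convex hull of these points and $a_0$. Draw independent copies $z_1,\dots,z_J$ of $a_1$. With probability at least $q^J$, we have $\|(z_j)_N-b_j\|\le1/(2H)$ for all $j$. We work on this event.

Put $\psi(w)=\sum_j\ell_j(w)(z_j)_N$. The map $\psi-\mathrm{id}$ is $\frac12$-Lipschitz. Hence $\psi$ is a bijection of $N$ with a $2$-Lipschitz inverse. Consider
$$\mathcal U=\Bigl\{\lambda a+\sum_j\ell_j(w)z_j:\ a\in C,\ \lambda\ge0,\ w\in N,\ \lambda+\sum_j\ell_j(w)=1\Bigr\}\subset Q .$$
This is the union of the sets $\operatorname{conv}(C\cup\{z_j:j\in S\})$ over the maximal simplices $S$, each of which has $d$ vertices. Let $g=\lambda a+\sum_j\ell_j(w)z_j$ have least norm in $\mathcal U$. We claim that

$$\|g_N\|\le16H\sigma(\|u\|+\sigma). \tag{7}$$

*Step 3: proof of (7).* Every $g'\in\mathcal U\cap T$ satisfies

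$$\|g_N\|^2\le\|g'\|^2-\|g_T\|^2\le2(\|u\|+\sigma)\|g'-g_T\|. \tag{8}$$

One such point is obtained by solving $\psi(w^\circ)=-(a_0)_N$ and dividing $a_0+\sum_j\ell_j(w^\circ)z_j$ by its total weight. Hence $\|g_N\|^2\le4\sigma(\|u\|+\sigma)$. This proves (7) when $\|g_N\|\ge1/(4H)$.

Otherwise, solve $\psi(w')=\psi(w)-g_N$. Then
$$\sum_j|\ell_j(w')-\ell_j(w)|\le2H\|g_N\|\le\tfrac12,$$
so $s:=\lambda+\sum_j\ell_j(w')\ge\frac12$. The point $g'=s^{-1}(\lambda a+\sum_j\ell_j(w')z_j)$ lies in $\mathcal U\cap T$, and
$$g'-g_T=s^{-1}\sum_j\bigl(\ell_j(w')-\ell_j(w)\bigr)\bigl((z_j)_T-g_T\bigr).$$
Thus $\|g'-g_T\|\le8H\sigma\|g_N\|$, and (8) gives (7).

*Step 4: the probability.* With probability at least $q^J$, some $d$-element set $S$ is such that the least-norm element of $\operatorname{conv}(C\cup\{z_j:j\in S\})$ satisfies (7). For each fixed $S$, the family $(z_j)_{j\in S}$ has the law of $(a_1,\dots,a_d)$. By the union bound, the actual sample satisfies (7) with probability at least $(q/2)^J$. ∎

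Steps towards $M$ pose a different problem. The distance $r$ may be far smaller than $\varepsilon$, so the sample does not see $f$ at the scale of the step. Lemma 1(c) transfers information between the two scales.

**Lemma 5.** *Let $m\ge d$ and $\Gamma,\kappa>0$. There are $\delta,c_0,\pi$ such that (T) and (N) hold in all small admissible states.*

*Proof.* *Property (T).* Take $\Lambda,\pi_0$ from Lemma 4 with $\mu=1/(2L)$ and $\alpha=(\rho/2)^n$. Put $\delta=\min\{1/2,\zeta/(\Lambda L\kappa)\}$ and $\sigma=L\delta\varepsilon$. Then $\Lambda\sigma\le\zeta\min\{\nu,1\}$ for small $\varepsilon$.

If $r\le\delta\varepsilon$, all samples lie in $B(y,\delta\varepsilon)$ with probability $\delta^{nm}$. Condition on this event. By (A3), all $a_i$ lie in $Q$. Lemma 1(d) with $t=\delta\varepsilon/2$ gives the half-space condition. So (6) has probability at least $\delta^{nm}\pi_0$.

*Property (N).* Suppose that no constants work. Then there are admissible states with $x_j\to0$, $\varepsilon_j\to0$ and $r_j>0$, in which the event $\{g\ne0,\ \beta t\|g\|^2\ge r_j/j\}$ has probability tending to zero. By Lemma 1(a), $r_j\le L\Gamma\varepsilon_j$. Put
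$$e_j=\frac{x_j-y_j}{r_j},\qquad\lambda_j=r_j+\frac{\varepsilon_j}2,\qquad\rho'=\min\Bigl\{\rho,\frac1{2L\Gamma+1}\Bigr\}.$$
The ball $B_j=B(y_j+\lambda_je_j,\rho'\lambda_j)$ lies in $B(x_j,\varepsilon_j)$ and occupies a fraction at least $(\rho'/2)^n$ of its volume. Let $\mathcal L_j$ be the law of the gradient at a uniform point of $B_j$.

Pass to a subsequence on which $e_j\to e$, $\nabla f(x_j)\to\bar a$ and $\mathcal L_j\to\mathcal L$ weakly. The compact set $\{\bar a\}\cup\operatorname{supp}\mathcal L$ lies in $\partial f(0)$, which is contained in $V$ by (A3). By Lemma 1(d), it also lies in $\{\langle\cdot,e\rangle\ge1/(2L)\}$.

The least-norm element $\bar g$ of its convex hull is therefore nonzero, and it lies in a supporting hyperplane within $V$. Apply Carathéodory's theorem in that hyperplane. Since $m\ge d$, there are $b_1,\dots,b_m\in\operatorname{supp}\mathcal L$, possibly repeated, such that $\bar g$ is the least-norm element of $\operatorname{conv}\{\bar a,b_1,\dots,b_m\}$.

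By Lemma 1(c), the functions $h_j(w)=(f(y_j+\lambda_jw)-f(y_j))/\lambda_j$ converge to $h$ locally uniformly. Their bounded gradients therefore converge weakly. By (2),
$$\int\bigl(\|\bar g\|^2-\langle a,\bar g\rangle\bigr)_+\,d\mathcal L_j(a)\to0 .$$
Hence $\langle\nabla h,\bar g\rangle\ge\|\bar g\|^2$ almost everywhere on $B(e,\rho')$. By Fubini's theorem and continuity,
$$h(e-s\bar g)\le h(e)-s\|\bar g\|^2\qquad\text{for }0\le s\le s_0:=\rho'/L.$$
Now apply Lemma 1(c) at the scale $r_j$. Uniformly for $s\le s_0$ and $\|g\|\le L$,
$$f(x_j-sr_jg)-f(x_j)\le r_j\bigl(-s\|\bar g\|^2+sL\|g-\bar g\|+o(1)\bigr).$$
For $g$ in a fixed small neighborhood of $\bar g$ and large $j$, the Armijo condition thus holds on $[\gamma s_0r_j,s_0r_j]$. This interval contains a power of $\gamma$, so $\beta t\|g\|^2\ge\beta\gamma s_0\|\bar g\|^2r_j/2$.

Finally, for large $j$, $g$ lies in that neighborhood whenever each $a_i$ lies in a fixed small open ball around $b_i$. The probability of this event is bounded away from zero, which is a contradiction. ∎

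**Theorem 1.** *Suppose that Assumption 1 and (4) hold, and let $m\ge d$. There is a deterministic $q\in(0,1)$ such that, almost surely on the event $x_k\to0$,*
$$f(x_k)+\|x_k\|+\varepsilon_k+\nu_k=O(q^k).$$
*If (1) is well posed, then $\mathcal T(m)<\infty$. In that case, $x_k\to0$ almost surely whenever $\max\{f(x_0),\nu_0^2\}\le\varepsilon_0\le\nu_0$ and $\nu_0$ is small enough.*

*Proof.* We first show that reductions do not cease when $x_k\to0$. Fix one of the countably many possible pairs $(\varepsilon,\nu)$, and take a small $\varepsilon'\le\min\{\varepsilon,\nu\}$. Condition on the samples lying in $B(x,\varepsilon')$, and apply Lemmas 5 and 3(a) to $(x,\varepsilon',\nu)$ with $\Gamma=\kappa=1$. For all $x$ close enough to $0$, a reduction has probability at least $(\varepsilon'/\varepsilon)^{nm}\pi$. By the conditional Borel–Cantelli lemma, $\varepsilon_k,\nu_k\to0$ almost surely on the event $x_k\to0$.

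Now put $\Gamma=9L^3(1+\nu_0^2/\varepsilon_0)/\theta_\varepsilon$ and $\kappa=\varepsilon_0/\nu_0$. By Lemma 1(e) and (4), every late reduction produces an admissible state. Step 4 preserves admissibility. Lemmas 5 and 3(b) show that $\varepsilon_k$ and $\nu_k$ decrease linearly. The first claim follows from $\|x_k\|^2/L\le f(x_k)\le\Gamma\varepsilon_k$.

The bound on $\mathcal T(m)$ is Lemma 3(c). For the last claim, all states are small and admissible with $\Gamma=18L^3/\theta_\varepsilon$ and $\kappa=1$, so Lemma 3(b) applies from the start. ∎

For convex functions the conclusion is global.

**Corollary 1.** *In the setting of Theorem 1, suppose that $f$ is convex and $m>\dim\partial f(x)$ for all $x$. Then GS converges linearly to $0$ almost surely, for all $x_0\in D$ and $\varepsilon_0,\nu_0>0$.*

*Proof.* Fix $\varepsilon,\nu$ and a point $\bar x$. The least-norm element $\bar g$ of $\partial f(\bar x)$ is a convex combination of some $b_1,\dots,b_m\in G(\bar x)$. The gradient of a convex function is continuous relative to $D$. So each $b_i$ is approximated, to any given accuracy, on a subset of $B(\bar x,\varepsilon/2)$ of positive measure. For $x$ near $\bar x$, the gradient $\nabla f(x)$ is close to $\partial f(\bar x)$. Hence $g$ is close to $\bar g$ with probability bounded below.

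If $\bar g=0$, this gives a reduction. Otherwise $f'(\bar x;-\bar g)=-\|\bar g\|^2$, so a fixed power of $\gamma$ satisfies the Armijo condition for all $(x,g)$ near $(\bar x,\bar g)$. This gives a reduction or a fixed decrease.

The initial sublevel set is compact, so these bounds can be taken uniform on it. Thus there are infinitely many reductions almost surely. At a reduction, convexity gives $f(x_k)\le\nu_k\|x_k\|+O(\varepsilon_k)$. Therefore $x_k\to0$, and Theorem 1 applies. ∎

### 4.2 Lower bounds for small samples

Some condition is needed to exclude accidental cancellations. For example, two gradients of the $\ell_\infty$ norm can be exactly opposite, whatever the dimension.

**Assumption 2.** We have $d\ge2$, and $f$ is regular at $0$. For every $a\in G(0)$ and almost every $(w_1,\dots,w_{d-1})$,
$$0\notin\operatorname{conv}\{a,\nabla h(w_1),\dots,\nabla h(w_{d-1})\}.$$

This holds for a maximum of $d+1$ smooth functions, all active at $0$, whose gradients are affinely independent and have $0$ in the relative interior of their hull. It also holds for the class in Section 5.

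**Lemma 6.** *Under Assumptions 1 and 2, for every $\delta>0$ there is $\eta>0$ such that $\mathbb P(\|g\|\le\eta)\le2p_m+\delta$ whenever $x\in D$, $\|x\|\le\eta$ and $\varepsilon\le\eta$.*

*Proof.* Suppose that this fails along sequences $x_j,\varepsilon_j,\eta_j\to0$. By Lemma 1(e), $r_j\le\varepsilon_j/\rho$. We may therefore assume that $(x_j-y_j)/\varepsilon_j\to\bar w$ and $\nabla f(x_j)\to\bar a\in G(0)$.

On the unit ball, the functions $h_j(\xi)=(f(x_j+\varepsilon_j\xi)-f(y_j))/\varepsilon_j$ converge uniformly to $h(\bar w+\xi)$. Consider
$$\varphi_j(\xi)=h(\bar w+\xi)-\langle\nabla h_j(\xi),\bar w+\xi\rangle .$$
By regularity and upper semicontinuity, $\varphi_j\ge-o(1)$ uniformly. By weak convergence of the gradients and Euler's identity for $h$, $\int\varphi_j\to0$. So $\varphi_j\to0$ in $L^1$, and almost everywhere along a subsequence.

Where $h$ is differentiable, $\nabla h(w)$ is the only maximizer of $\langle\cdot,w\rangle$ on $\partial f(0)$. Consequently
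$$\nabla f(x_j+\varepsilon_j\xi)\to\nabla h(\bar w+\xi)\qquad\text{for almost every }\xi .$$
Let $X_i=\nabla h(\bar w+\xi_i)$, with $\xi_i$ independent and uniform on the unit ball. Then $X_i\in G(0)$ almost surely, and

$$\limsup_j\mathbb P(\|g\|\le\eta_j)\le\mathbb P\bigl(0\in\operatorname{conv}\{\bar a,X_1,\dots,X_m\}\bigr). \tag{9}$$

By Assumption 2 and Fubini's theorem, almost surely no $d$ or fewer of these points have $0$ in their hull. By Carathéodory's theorem, if $0$ is in the hull of all of them, it is then an interior point relative to $V$.

Project onto $V\cap\bar a^\perp$, which has dimension $d-1$. Since $\bar a$ projects to $0$, the projections of $X_1,\dots,X_m$ lie in no closed half-space bounded by a hyperplane through $0$. So their hull has $0$ in its interior. By (3), the right side of (9) is at most $\mathbb P(\operatorname{Bin}(m-1)\ge d-1)\le2p_m$. This is a contradiction. ∎

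**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Almost surely on the event $x_k\to0$, $\ \limsup R_k/k\le2p_m$. In particular, $\varepsilon_k$ and $\nu_k$ do not converge linearly to zero if $m<d$.*

*(b) If (1) is well posed and $d<n$, then $\mathcal T(m)\ge1/(2p_m)$. Thus $\mathcal T(m)$ is finite if and only if $m\ge d$.*

*(c) Under the hypotheses of (b), suppose also that $0$ is not a convex combination of $m+1$ elements of $G(0)$. Then there is a nonempty open set, with $0$ in its closure, from which GS with small $\varepsilon_0,\nu_0$ converges to a nonstationary point almost surely.*

*Proof.* (a) The claim is trivial if $R_k$ is bounded. Otherwise $\varepsilon_k,\nu_k\to0$. By Lemma 6, the conditional probability of a reduction is eventually at most $2p_m+\delta$. Apply the strong law for bounded martingale differences, and let $\delta\to0$.

(b) Take $\eta$ from Lemma 6. Since $d<n$, we can let $x_0\to0$ through points of $D$ so close to $M\setminus\{0\}$ that $f(x_0)\le\frac32f(Px_0)$. Put $\nu_0^2=f(x_0)$ and $\varepsilon_0=2f(x_0)$.

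As long as $\|g\|>\eta$, there is no reduction, and (5) gives

$$\|x_k-x_0\|\le\frac{2f(x_0)}{\beta\eta}. \tag{10}$$

The right side is $O(\|x_0\|^2)$, so the distance to $0$ is not halved. Also,
$$f(x_k)\ge f(Px_k)\ge f(Px_0)-O(\|x_0\|f(x_0))>\tfrac12f(x_0).$$
Hence $\mathbb P(\tau>k)\ge(1-2p_m-\delta)_+^k$. Summing over $k\ge0$ gives $\mathbb E\tau\ge1/(2p_m+\delta)$. Finiteness for $m\ge d$ is Theorem 1.

(c) By compactness of $G(0)$, there is a small $\eta>0$ such that $\|g\|>\eta$ whenever $\|x\|,\varepsilon\le\eta$. Let $\varepsilon_0,\nu_0\le\eta$, and start in the open set where $\|x_0\|<\eta/2$ and $f(x_0)<\beta\eta\|x_0\|/4$. This set contains all points of $M\setminus\{0\}$ near $0$.

By (5) and (10), the path has finite length and stays in $B(x_0,\|x_0\|/2)$. A stationary point near $0$ has $r=0$ by (A2) and $u=0$ by (A3), so it equals $0$. The limit is therefore not stationary. ∎

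Part (c) extends to GS the kind of failure known for the gradient method [1]. For $m<d<n$, it applies to the maxima described after Assumption 2.

*Remark 1.* A sample of size $2d$ is not enough for every objective. For these maxima, the event in (9) requires each of $d$ specified gradients to be sampled. Let their probabilities be $\pi_1,\dots,\pi_d$. Negative association of occupancy numbers [9] and Jensen's inequality bound the probability of the event by
$$\prod_j\bigl(1-(1-\pi_j)^m\bigr)\le\exp\bigl(-d(1-1/d)^m\bigr).$$
This bound may replace $2p_m$ in Theorem 2.

## 5 Sharp estimates for a class of test problems

Let $2\le d<n$, and consider

$$f(x)=\|F(x)\|+q(x),\qquad F(0)=0,\quad q(0)=0,\quad\nabla q(0)=0 . \tag{11}$$

Here $F:\mathbb R^n\to\mathbb R^d$ and $q$ are $C^2$, the matrix $A=F'(0)$ is surjective, and $f$ has quadratic growth at $0$. An example is $\sqrt{x^\top Sx}+\|x\|^2$, with $S$ positive semidefinite of rank $d$.

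Take $M=F^{-1}(0)$. The function is regular, $h(w)=\|Aw\|$, and the subgradients are $F'(x)^\top v+\nabla q(x)$ with $v\in\partial\|\cdot\|(F(x))$. Condition (A3) follows from $\Pi_yF'(y)^\top=0$. Condition (A2) follows from $\langle a,x-Px\rangle=\|F(x)\|+o(r)$. Moreover,

$$\nabla f(x)=\nabla h(x-Px)+o(1)\quad\text{as }x\to0\text{ off }M,\qquad\nabla h(w)=\frac{A^\top Aw}{\|Aw\|}. \tag{12}$$

The $d$ vectors in Assumption 2 are linearly independent almost everywhere, so that assumption holds too. By Lemma 1(a), $\|w\|/L\le\|Aw\|\le L\|w\|$ on $V$.

We need a version of Wendel's theorem with a margin. The margin is the reciprocal of a condition number of linear programming, whose distribution was studied by Bürgisser, Cucker and Lotz [2]. The estimate below is in the spirit of their work, and we include a proof.

**Lemma 7.** *Let $m\ge d\ge2$. Let $U_0\in\mathbb R^d$ be a unit vector, and let $U_1,\dots,U_m$ be independent and uniform on the unit sphere. Put*
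$$\mu=\max_{\|e\|=1}\min_{0\le i\le m}\langle e,U_i\rangle,\qquad\eta=\frac1{8(m+1)^4}.$$
*Then $\mathbb P(\mu\le-\eta)\ge p_m/4$ and $\mathbb P(\mu\ge\eta)\ge(1-p_m)/4$.*

*Proof.* Put $k=m+1$. By rotation invariance, we may take $U_i=X_i/\|X_i\|$ for $k$ independent standard Gaussian vectors $X_0,\dots,X_m$. Define $\tilde\mu$ like $\mu$, using the $X_i$. The two have the same sign. By Wendel's theorem, it is negative with probability $p_m$ and positive otherwise.

We have $|\mu|\ge|\tilde\mu|/\max_i\|X_i\|$. The norms are independent of the sign, and $\mathbb P(\max_i\|X_i\|>2k)\le1/4$. So it suffices to show that, given either sign, $|\tilde\mu|\le\eta':=1/(4k^3)$ has probability at most $1/2$.

For $j\le d$ of the points, let $b$ be the point of their affine hull nearest to $0$. Their mean is Gaussian and independent of their differences. Split the mean into its components parallel and orthogonal to the affine hull. This shows that $\sqrt j\,\|b\|$ has the $\chi_{d-j+1}$ law and is independent of the event that $b$ lies in their convex hull. Let $\omega_j$ be the probability of that event, and let $\Phi$ be the standard normal distribution function.

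*Positive sign.* Here $\tilde\mu$ is the distance from $0$ to the hull of all the points. Decompose according to the face whose relative interior contains the nearest point. The density of $\tilde\mu$ on $(0,\infty)$ is then a nonnegative combination of the functions
$$t^{d-j}\,e^{-jt^2/2}(1-\Phi(t))^{k-j},\qquad1\le j\le d .$$
The factor after $t^{d-j}$ varies by a ratio of at most $4$ on $[0,1/k]$. Hence
$$\mathbb P(0<\tilde\mu\le\eta')\le4k\eta'\,\mathbb P(0<\tilde\mu\le1/k)\le(1-p_m)/2 .$$

*Negative sign.* We first bound $\omega_d$. If $b$ lies in the hull of $d$ points and $\|b\|\le t$, one of the points has weight at least $1/d$. Its negative is then within $dt$ of the cone spanned by the other $d-1$ points.

For a specified point, this has probability at most $2\Phi'(0)\,dt\,(2^{1-d}+o(1))$ as $t\to0$. Indeed, its component orthogonal to the span of the others is an independent standard Gaussian. By sign symmetry, its component in the span lies in the cone with probability $2^{1-d}$. Sum over the $d$ points and divide by $\mathbb P(\|b\|\le t)\sim2\Phi'(0)\sqrt d\,t$. This gives $\omega_d\le d^{3/2}2^{1-d}$.

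If $-\eta'\le\tilde\mu<0$, some facet contains its point $b$, has $\|b\|\le\eta'$, and has all other points on the side of the origin. Therefore
$$\mathbb P(-\eta'\le\tilde\mu<0)\le\binom kd\omega_d\,\sqrt d\,\eta'\Bigl(\frac{1+\eta'}2\Bigr)^{k-d}\le2kd^2\eta'\binom md2^{-m}\le\frac{p_m}2 .\qquad∎$$

Call a quantity *polynomial* if it is at most $C(Lmn)^{C'}$, where $C'$ is absolute and $C$ depends only on $\beta,\gamma,\theta_\varepsilon,\theta_\nu$. Here $L$ is the constant of Lemma 1.

**Theorem 3.** *Let $f$ be as in (11), let $m\ge d$, and assume (4). There is a polynomial quantity $K$ with the following properties.*

*(a) Suppose that $\nu_0^2\le\varepsilon_0$, and that either $\theta_\varepsilon<\theta_\nu$ or $\varepsilon_0\le\nu_0/K$. Then, almost surely on the event $x_k\to0$,*
$$\frac{p_m(1-p_m)}K\le\liminf_{k\to\infty}\frac{R_k}k\le\limsup_{k\to\infty}\frac{R_k}k\le2p_m .$$

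*(b) If (1) is well posed, then $\ \dfrac1{2p_m}\le\mathcal T(m)\le\dfrac K{p_m(1-p_m)}$.*

For $m\le2d$ we have $1-p_m\ge5/16$, so the two sides agree up to a polynomial factor.

*Proof.* The bounds involving $2p_m$ are Theorem 2. For the others, we verify (T) and (N) with $\Gamma=18L^3/\theta_\varepsilon$ and $\pi=p_m(1-p_m)/10$, and with $1/\delta$, $1/\kappa$ and $1/c_0$ polynomial. Lemma 3 then gives the result, exactly as in the proof of Theorem 1.

Take $\eta$ from Lemma 7 and put $\eta_1=\eta/(2L^3)$. Since $x\in D$, we have $r>0$. Let $U_0$ be the direction of $\Pi_V(x-y)$. For unit vectors $U,e\in V$, let $e'$ be the direction of $A^\top Ae$. Then

$$\langle\nabla h(U),e\rangle=\lambda\langle U,e'\rangle,\qquad\lambda=\frac{\|A^\top Ae\|}{\|AU\|}\ge L^{-3}, \tag{13}$$

and $e\mapsto e'$ is a bijection of the unit sphere of $V$. Below, the $\xi_i$ are independent and uniform on the unit ball, and $U_i$ is the direction of $\Pi_V\xi_i$. The $U_i$ are uniform on that sphere.

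*Property (T).* Put $\delta=1/(2nm)$. If $r\le\delta\varepsilon$, all samples lie in $B(y,(1-\delta)\varepsilon)$ with probability at least $1/2$. Conditionally, $s_i=y+(1-\delta)\varepsilon\xi_i$. By (12), $a_i-\nabla h(U_i)\to0$ in probability as $x,\varepsilon\to0$.

By Lemma 7 and (13), in small states the following has conditional probability at least $p_m/5$: for every unit vector $e\in N_y$, some $a_i$ satisfies $\langle a_i,e\rangle\le-\eta_1$. All tangent components are within $\sigma=L\varepsilon$ of $u$. If $g_N\ne0$, take $e=g_N/\|g_N\|$ and use (2) to obtain
$$\|g\|^2\le\langle a_i,g\rangle\le-\eta_1\|g_N\|+\|g_T\|^2+2\sigma\|g_T\| .$$
Hence

$$\|g_N\|\le\frac2{\eta_1}\,\sigma(\|u\|+\sigma). \tag{14}$$

This gives (6) with $\Lambda=2/\eta_1$, provided that $\kappa=\zeta/(\Lambda L)$.

*Property (N).* Now write $s_i=x+\varepsilon\xi_i$. Then $s_i-Ps_i=w_i+o(r+\varepsilon)$, where $w_i=rU_0+\varepsilon\Pi_V\xi_i$. By Lemma 7, with probability at least $(1-p_m)/4$ some unit vector $e'\in V$ satisfies $\langle e',U_i\rangle\ge\eta$ for $0\le i\le m$. On this event,
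$$\|w_i\|\ge\langle e',w_i\rangle\ge\eta\bigl(r+\varepsilon\|\Pi_V\xi_i\|\bigr)\ge\eta\|w_i\| .$$
In particular, the error $o(r+\varepsilon)$ is negligible relative to $w_i$, in probability. By (12) and (13), in small states $\|g\|\ge\eta_1$ with probability at least $(1-p_m)/5$.

By (2) and (12), $\langle\nabla h(U_0),g\rangle\ge\|g\|^2-o(1)$. We also have
$$h(U_0-sg)\le h(U_0)-s\langle\nabla h(U_0),g\rangle+\frac{s^2\|Ag\|^2}{2\|AU_0\|}.$$
So Lemma 1(c) gives, for $s\le1$,
$$f(x-srg)-f(x)\le r\bigl(-s\|g\|^2(1-sL^3)+o(1)\bigr).$$
Put $s_0=(1-\beta)/(2L^3)$. When $\|g\|\ge\eta_1$, the Armijo condition holds on $[\gamma s_0r,s_0r]$. This proves (N) with $c_0=\beta\gamma s_0\eta_1^2$. ∎

It remains to decide whether the factor $1-p_m$ in the bound for $\mathcal T(m)$ is needed. For $(v,z)\in\mathbb R^d\times\mathbb R$, with $e_1$ the first coordinate vector, consider

$$f(v,z)=\|v-2z^2e_1\|+2z^2=\max_{\|U\|\le1}\bigl\{\langle U,v\rangle+2(1-\langle U,e_1\rangle)z^2\bigr\}. \tag{15}$$

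The second expression shows that $f$ is convex. It belongs to the class (11) and is well posed. Its manifold $M$ is a fixed planar parabola, and $L$ can be taken independent of $d$.

**Theorem 4.** *For the function (15), all $m\ge d\ge2$ and all parameters satisfying (4),*
$$\frac1{3\,p_m(1-p_m)}\le\mathcal T(m)\le\frac{C\,m^{C'}}{p_m(1-p_m)},$$
*where $C'$ is absolute and $C$ depends only on $\beta,\gamma,\theta_\varepsilon,\theta_\nu$. For $m<d$, $\mathcal T(m)=\infty$. In particular, $\mathcal T(2d)$ and $\mathcal T(2n)$ are polynomially bounded in $d$, whereas*
$$\mathcal T(m)\ge\tfrac13\exp\Bigl(\frac{\delta^2d}{4+2\delta}\Bigr)\qquad\text{whenever }|m-2d|\ge\delta d,\ \ \delta>0 .$$

*Proof.* We show that $\mathcal T(m)\ge1/(1-p_m)$. The two-sided bound then follows from Theorem 3, because
$$\max\Bigl\{\frac1{2p},\frac1{1-p}\Bigr\}\ge\frac1{3p(1-p)} .$$
The remaining claims follow from Theorem 2, the central limit theorem and Hoeffding's inequality.

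Write $w=v-2z^2e_1$. Let $\varepsilon\to0$, with initial data
$$\varepsilon_0=\varepsilon,\qquad\nu_0=z_0=\varepsilon^{3/4},\qquad w_0=\varepsilon^{5/4}e_1 .$$
These data are allowed in the definition of $\mathcal T(m)$. Write the samples as $x_k+\varepsilon_k\xi_{k,i}$, using the same uniform variables $\xi_{k,i}$ for every $\varepsilon$. Let $U_{k,i}$ be the direction of the first $d$ coordinates of $\xi_{k,i}$.

Fix an integer $l$. Let $E$ be the event that
$$0\in\operatorname{int}\operatorname{conv}\{e_1,U_{k,1},\dots,U_{k,m}\}\qquad\text{for every }k<l.$$
By Wendel's theorem and rotation invariance, $\mathbb P(E)=p_m^l$. Fix an outcome in $E$. We prove by induction on $k\le l$ that, as $\varepsilon\to0$,

$$\varepsilon_k=\varepsilon,\qquad z_k=(-3)^k\varepsilon^{3/4}(1+o(1)),\qquad w_k=\varepsilon^{5/4}(e_1+o(1)). \tag{16}$$

Assume (16) for some $k<l$, and drop the index. Since $\|w\|=o(\varepsilon)$, the gradients converge to $(e_1,0)$ and $(U_{k,i},0)$. The argument for (14) therefore applies, with a fixed positive margin and $\sigma=O(\varepsilon)$. It gives
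$$g_T=u+O(\varepsilon),\qquad g_N=O(\varepsilon|z|)=o(z^2).$$
The last coordinate of $Px$ is $z'=z+o(\varepsilon)$. The tangent line at $Px$ is spanned by $(4z'e_1,1)$, and $u=4z'(4z'e_1,1)/(1+16z'^2)$. Hence
$$g=\bigl(16z^2e_1+o(z^2),\ 4z+o(z)\bigr).$$
In particular, $\|g\|>\nu_0$. At the trial point $x-g$,
$$z^+=-3z+o(z),\qquad w^+=w-32z^2e_1+o(z^2).$$
Since $z^2=o(\|w\|)$, this point lies in $D$, and
$$f(x-g)-f(x)=-32z^2+18z^2-2z^2+o(z^2)=-(1+o(1))\|g\|^2 .$$
So the unit step is accepted, which proves (16) for $k+1$.

By (16), during these $l$ iterations the radius is unchanged, the objective is $(1+o(1))f(x_0)$, and the distance to the minimizer grows. Fatou's lemma gives $\liminf\mathbb P(\tau>l)\ge p_m^l$. Summing over $l\ge0$ yields $\mathcal T(m)\ge1/(1-p_m)$. ∎

*Remark 2.* For $m>2d$, the lower bound concerns worst-case initial data at high accuracy. The growth of $z$ in (16) can last only $O(\log(1/\varepsilon_0))$ iterations. We do not claim a matching bound on the long-run frequency $R_k/k$ in this range.

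## 6 Conclusion

Near a nondegenerate minimizer, the sample size that GS needs is determined by the codimension $d$ of the active manifold. Under Assumption 1, $d$ samples give linear convergence. Under Assumption 2, fewer samples cannot reduce the radius at a linear rate, and at most $(2-\delta)d$ samples do so only at an exponentially small rate. For the class (11), the rate becomes polynomial at $2d$ when the radius is suitably scaled. For the convex function (15), the worst-case progress time is exponential on both sides of this value.

These results give a reason for the customary factor $2$ in the sample size. Together with Remark 1, they also show the limits of tuning that size, and so support methods that add gradients adaptively, such as those of [6, 14]. The size of the neighborhoods in which our estimates hold, and the long-run frequency of reductions for $m>2d$, are not determined here.
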